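# Instruments Are Necessary and Sufficient for Sign Identifiability in Nonlinear Stationary Stochastic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when cross-sectional data from a stationary diffusion reveal whether a causal edge activates or inhibits. We allow nonlinear monotone mechanisms, unknown diffusion coefficients, feedback, latent variables, and unmeasured steps inside edges. For every directed graph, the sign of an edge is identifiable if and only if its endpoints are observed and it has an instrument, in a purely graphical sense. Two covariances then give the sign. Nonlinearity alone forces this criterion when the data are covariances, and unmeasured steps alone force it in linear Gaussian models. We also determine, up to closure, all distributions that a signed graph can generate. They are the laws of functions of independent bits, constrained only by the signs of directed walks. This gives the sharp set of sign patterns compatible with any observed distribution. For example, no distribution determines the sign of the effect in the confounding triangle, even when the confounder is measured.

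## 1 Introduction

In many experiments each unit can be measured only once. A cell, for instance, is destroyed when its transcripts are counted. Such data are often modelled by the stationary law of a stochastic differential equation (SDE) whose drift follows a causal graph (Varando and Hansen, 2020; Lorch et al., 2024). The wiring may be known while the nature of a link is not: *does $u$ activate $v$, or inhibit it?*

Van Seeventer and Salehkaleybar (2026) posed this question for Ornstein-Uhlenbeck (OU) processes with unknown diagonal diffusion. They divided edges into identifiable, partially identifiable and non-identifiable ones. They also gave a sufficient graphical criterion for fully observed graphs and settled four graphs with a latent variable.

Activation and inhibition make sense for any monotone mechanism. Moreover, an arrow in a pathway diagram usually abbreviates several unmeasured steps. A static model can absorb these steps into a structural equation, but in a dynamical model they add memory. It is therefore important to know which conclusions about signs follow from the graph, and which depend on linearity or on the absence of such steps. We make three contributions.

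- **A complete graphical criterion.** For arbitrary graphs, with cycles and latent variables, a sign is identifiable exactly when the edge has observed endpoints and an instrument (Theorem 4.5). The criterion can be checked in polynomial time.
- **All distributions of a signed graph.** We characterise the closure of the set of observable stationary laws (Theorem 4.1). For Gaussian data, this becomes membership of the covariance matrix in an explicit convex cone (Theorem 4.2).
- **The remaining categories and specific structures.** We separate partial identifiability from non-identifiability when the source components are observed, and when one node is an ancestor of all others (Theorems 4.7 and 4.8). The linear instrumental variable formula survives. The linear conclusions for confounding and for feedback loops do not.

## 2 Preliminaries and Problem Setup

### 2.1 Background and Notation

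#### 2.1.1 Graphs

Let $G=(V,E)$ be a directed graph with $n$ nodes, and let $O\subseteq V$ be the non-empty set of observed nodes. Cycles are allowed. Every variable may act on itself, so self-loops are omitted. The parents of $v$ form the set $\mathrm{pa}(v)$, and each node counts as its own ancestor. A *source component* is a strongly connected component that no edge enters.

A *signing* $s$ gives each edge $e=u\to v$ a sign $s_e=s_{uv}\in\{+,-\}$, identified with $\pm1$. Walks are directed, may repeat nodes, and may be trivial. The sign $s(P)$ of a walk is the product of its edge signs. Let $S_s(z,v)\subseteq\{+,-\}$ be the set of signs of walks from $z$ to $v$.

A *trek* between $i$ and $j$ is a pair $(P,Q)$ of walks from a common top node to $i$ and to $j$. Its sign is $s(P)s(Q)$, and $T_s(i,j)$ is the set of these signs. A trek is *reduced* if $P$ and $Q$ do not begin with the same edge. Deleting the common initial segment reduces a trek without changing its sign.

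*Switching* at a node $x$ reverses the signs of all edges incident to $x$. It changes the sign of a walk exactly when one endpoint, but not both, is $x$.

#### 2.1.2 Monotone Diffusions

A *monotone diffusion* on a signed graph is an SDE

$$dX_a=f_a(X_a,X_{\mathrm{pa}(a)})\,dt+h_a(X_a)\,dW_a \tag{1}$$

that has a stationary law and satisfies the following conditions. The $W_a$ are independent Wiener processes. The functions $f_a$ and $h_a$ are globally Lipschitz, and $h_a$ lies between two positive constants. The drift $f_a$ depends on each parent, and is non-decreasing or non-increasing in it according to the sign of the edge. Stable OU processes with positive diagonal diffusion are examples.

Such a process is strong Feller and irreducible. Hence its stationary law is unique and is the limiting law from every initial state (Da Prato and Zabczyk, 1996, Chapters 4 and 7).

### 2.2 Definitions

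**Definition 2.1 (Refinement).** A refinement of $(G,s)$ is a finite signed graph whose nodes are partitioned into blocks $B_v\ni v$, one for each $v\in V$, such that:

- edges inside a block are positive;
- every other edge goes from some $u\in\mathrm{pa}(v)$ into $B_v$ and has sign $s_{uv}$;
- for each $u\to v\in E$, some path goes from $u$ to $v$ with all its later nodes in $B_v$.

All added nodes are unobserved.

*Remark.* A block holds the unmeasured mediators and private inputs of its node. Inhibiting steps in a chain of mediators are covered by negating hidden variables. A refinement adds no confounding, and $G$ is a refinement of itself.

**Definition 2.2 (Snapshot Set).** A *snapshot* for $s$ is the stationary law of $X_O$ under a monotone diffusion on a refinement of $(G,s)$. We write $\mathcal P(s)$ for the weak closure of the set of these snapshots.

A law is *$t$-faithful* if it has a positive definite covariance matrix $\Sigma$, with $\Sigma_{ij}\ne0$ exactly when a trek joins $i$ and $j$. This notion and the next are adapted from van Seeventer and Salehkaleybar (2026).

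**Definition 2.3 (Edge-Sign Identifiability).** Let $\mathcal M_e^{\pm}$ be the set of $t$-faithful laws in $\bigcup_{s:\,s_e=\pm}\mathcal P(s)$. The sign of $e$ is

- *identifiable* if $\mathcal M_e^+\cap\mathcal M_e^-=\emptyset$;
- *non-identifiable* if $\mathcal M_e^+=\mathcal M_e^-$;
- *partially identifiable* otherwise.

Both sets are non-empty, by Lemma 4.3 with $s'=s$.

**Definition 2.4 (Instrument).** A node $i\in O$ is an instrument for $e=u\to v$ if there is exactly one reduced trek $(P,Q)$ between $i$ and $v$, and its walk $Q$ to $v$ ends with $e$. The choice $i=u$ is allowed.

**Definition 2.5 (Static Law).** Take finitely many independent fair bits $\xi_k$, each with an *origin* $z(k)\in V$. The law of a real vector $(g_i(\xi))_{i\in O}$ is *static for $s$* if raising $\xi_k$ from $0$ to $1$ always changes $g_i$ by zero or by an amount whose sign lies in $S_s(z(k),i)$.

Thus $g_i$ ignores bits that cannot reach $i$. It is monotone in bits that reach $i$ with one sign, and unrestricted in bits that reach $i$ with both.

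### 2.3 Sign Identification Problem

Given $G$ and $O$, we want to describe the signings compatible with an observed law, and to decide for each edge whether its sign is identifiable.

## 3 Related Work

For linear SDEs with known diffusion, Dettling et al. (2023) identify the drift of fully observed graphs without 2-cycles. Boege et al. (2025) show that the independences implied by a graph come from missing treks. Garcez Vicente and Salehkaleybar (2026) use instruments to identify drift entries under latent confounding, again for linear drift and known diffusion. Pennig et al. (2026) study instruments when trajectories are available.

For nonlinear drift, Schwank and Drton (2026) prove identifiability from the stationary density of a fully observed acyclic system with known diffusion. Our negative results concern larger models and do not conflict with these theorems. The closest work is van Seeventer and Salehkaleybar (2026). Definition 2.4 is a precise form of their general instrumental variable example, and our sign formula extends their linear one.

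That monotone mechanisms constrain the signs of covariances is classical. See Harris (1960) for product measures, Herbst and Pitt (1991) for diffusions, and VanderWeele and Robins (2010) for static signed graphs. Monotonicity also underlies the instrumental variable theory of Imbens and Angrist (1994). The sufficiency half of our criterion belongs to this tradition. Our main contribution is the converse direction, both for the criterion and for the characterisation of distributions.

Kahn (2022) discusses limits of increasing functions of independent bits. The covariance decomposition in Theorem 4.2 is a signed version of that of Kela et al. (2020). We also use Gamma approximations of delays (MacDonald, 1978), gating as in kinetically constrained models (Fredrickson and Andersen, 1984), and the argument that approximation in total variation rules out tests (Shah and Peters, 2020).

## 4 Edge-Sign Identifiability Results

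Section 4.1 treats arbitrary graphs, and Section 4.2 applies the results to particular structures. Latent variables are allowed throughout.

### 4.1 Sign Identifiability in General Graphs

**Theorem 4.1 (Snapshot Characterisation).** *For every $G$, $O$ and $s$, the set $\mathcal P(s)$ is the weak closure of the static laws for $s$. Every law in $\mathcal P(s)$ with a Lebesgue density is a limit in total variation of snapshots for $s$.*

*Proof sketch.* An Euler scheme approximates a snapshot by static laws. For the converse, each bit must reach its destinations through scalar, monotone nodes without disturbing their observed values. We transmit it by rare pairs of spikes, whose spacing identifies the message. A snapshot is unlikely to catch a spike, but each node remembers which messages it received. Hidden chains then implement the required delays. Appendix A.1 gives the full proof.

*Remark.* The theorem describes exactly what data can rule out. Suppose that $\mu\in\mathcal P(s)$ has a density. Then, at every sample size, a level-$\alpha$ test of the signing $s$ rejects under $\mu$ with probability at most $\alpha$. If instead $\mu\notin\mathcal P(s)$, finitely many bounded continuous functions separate $\mu$ from $\mathcal P(s)$. Their sample means give a test with exponentially small errors.

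For Gaussian data the description is finite-dimensional. Define the closed convex cones

$$K_z(s)=\{y\in\mathbb R^O:\ y_i=0\text{ or }\operatorname{sign}(y_i)\in S_s(z,i)\text{ for each }i\}.$$

Let $\mathcal C(s)$ be the set of finite sums of matrices $yy^T$ with $y\in\bigcup_zK_z(s)$. It is closed, being the conic hull of a compact set of matrices of trace one.

**Theorem 4.2 (Covariance Criterion).**

1. *Let $X$ have a law in $\mathcal P(s)$, and let $\varphi_i$ be continuous and non-decreasing, with $\varphi_i(X_i)$ square integrable. Then the covariance matrix of $(\varphi_i(X_i))_{i\in O}$ lies in $\mathcal C(s)$. In particular, its $(i,j)$ entry is zero or has its sign in $T_s(i,j)$.*
2. *$\mathcal N(0,\Sigma)\in\mathcal P(s)$ if and only if $\Sigma\in\mathcal C(s)$.*

*Proof.* For a static law, reveal the bits in order. The $k$th increment of the martingale $\mathbb E[g\mid\xi_1,\dots,\xi_k]$ is $(\xi_k-\frac12)y_k$. Here $y_k$ is the mean effect of raising $\xi_k$ given the earlier bits, so $y_k\in K_{z(k)}(s)$. Hence

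$$\operatorname{Cov}(g)=\tfrac14\sum_k\mathbb E[y_ky_k^T]\in\mathcal C(s).$$

Non-decreasing coordinate maps preserve static laws. Theorem 4.1 therefore gives part 1 for bounded $\varphi_i$, and truncation gives the general case.

For the remaining direction of part 2, let $\Sigma=\sum_ly_ly_l^T$ with $y_l\in K_{z_l}(s)$. Let the $Z_l$ be standardised sums of disjoint sets of bits with origins $z_l$. The law of $\sum_ly_lZ_l$ is static, and it tends to $\mathcal N(0,\Sigma)$ as the sets grow. ∎

*Example.* Let $G$ be strongly connected. If all edges are positive, $\mathcal C(s)$ is the cone of completely positive matrices. If some cycle is negative, $\mathcal P(s)$ contains every probability law on $\mathbb R^O$.

The next lemma gives exact counterexamples, with no passage to a closure.

**Lemma 4.3 (Exact Realisation).** *Suppose that $T_s(i,j)\cap T_{s'}(i,j)\neq\emptyset$ for all distinct $i,j\in O$ joined by a trek. Then a common $t$-faithful observed covariance matrix is generated*

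1. *by two OU processes on refinements of $(G,s)$ and $(G,s')$ that have the same underlying graph;*
2. *by two monotone diffusions on $(G,s)$ and $(G,s')$ themselves.*

*Proof sketch.* We control each covariance separately. In the linear case, the edges receive rationally independent delays, and an echo in a private input correlates exactly one chosen pair of nodes. In the nonlinear case, each pair has its own rare excursion, during which both nodes are large. See Appendices A.2 and A.3.

**Lemma 4.4.** *For every node $v$ there is a signing $s$, computable in polynomial time, such that $T_s(i,v)=\{+,-\}$ whenever at least two reduced treks join $i$ and $v$.*

The proof is in Appendix A.4.

**Theorem 4.5 (Instrument Criterion).** *For every $G$, $O$ and $e=u\to v\in E$, the following are equivalent.*

- **(a)** *The sign of $e$ is identifiable.*
- **(b)** *Any two monotone diffusions on $G$ itself with the same $t$-faithful observed covariance agree on $s_e$.*
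- **(c)** *Any two OU processes on refinements of $G$, with the same underlying graph and the same $t$-faithful observed covariance, agree on $s_e$.*
- **(d)** *Both $u$ and $v$ are observed, and $e$ has an instrument $i$.*

*If these conditions hold, then*

$$s_e=\operatorname{sign}(\Sigma_{iu}\Sigma_{iv}). \tag{2}$$

*Proof.* Assume (d), and fix a signing $s$. All treks between $i$ and $v$ reduce to the same trek, so they share one sign. There is a trek between $i$ and $u$, and appending $e$ to any such trek gives one between $i$ and $v$. Thus $T_s(i,u)=\{\sigma\}$ and $T_s(i,v)=\{\sigma s_e\}$ for some $\sigma$. Theorem 4.2 and $t$-faithfulness give (2), which implies (a), (b) and (c).

Now suppose that (d) fails. It suffices to find $s,s'$ that disagree on $e$ and satisfy the hypothesis of Lemma 4.3. That lemma then refutes (b) and (c). It also refutes (a), since centred Gaussians with equal covariances have the same law.

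If an endpoint of $e$ is unobserved, take any $s$ and switch at that endpoint. All trek signs between observed nodes are preserved.

Otherwise, take $s$ from Lemma 4.4, and obtain $s'$ by reversing only $s_e$. Suppose that $T_s(i,j)$ and $T_{s'}(i,j)$ are non-empty and disjoint for some $i,j\in O$. They are then opposite singletons, so every trek between $i$ and $j$ uses $e$.

Choose a reduced trek $(P,Q)$ between them. After exchanging $i$ and $j$ if necessary, write $Q=Q_1Q_2$, where $Q_1$ ends with $e$. Then $(P,Q_1)$ is a reduced trek between $i$ and $v$. Every trek between $i$ and $v$ extends by $Q_2$ to one between $i$ and $j$, so $T_s(i,v)$ is a singleton. By Lemma 4.4, $(P,Q_1)$ is the only reduced trek between $i$ and $v$. Hence $i$ is an instrument, a contradiction. ∎

*Remark (Computation).* For the signing of Lemma 4.4, a node $i$ has a unique reduced trek to $v$ exactly when $T_s(i,v)$ is a singleton. That trek is then the shortest one. Graph searches on $V\times\{+,-\}$ therefore decide (d) in polynomial time.

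*Remark (Subgraphs).* For observed endpoints, the counterexample reverses a single edge. So, on a set of edges with observed endpoints, the product of the signs is identifiable exactly when every edge has an instrument. The same holds for the whole sign pattern. This settles, in the present model, the subgraph and graph-level questions raised by van Seeventer and Salehkaleybar (2026). An edge whose head lies on a cycle has no instrument, because the cycle can be appended to its trek.

We next separate the other two categories.

**Lemma 4.6.** *Let $Z\subseteq V$ contain an ancestor of every node. If $S_s(z,i)\subseteq S_{s'}(z,i)$ for all $z\in Z$ and $i\in O$, then $\mathcal P(s)\subseteq\mathcal P(s')$.*

*Proof.* Consider a bit with origin $x$ in a static law for $s$. Choose a walk from some $z\in Z$ to $x$, and let $\sigma$ be its sign. Then $\sigma S_s(x,i)\subseteq S_s(z,i)\subseteq S_{s'}(z,i)$. Move the origin to $z$, and complement the bit if $\sigma=-$. Doing this for every bit shows that the law is static for $s'$. Now apply Theorem 4.1. ∎

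**Theorem 4.7 (Non-Identifiability Criterion).** *Suppose that every node of every source component is observed. The sign of $e$ is non-identifiable if and only if, for every signing $s$, there is a signing $s'$ such that*

$$s'_e=-s_e\quad\text{and}\quad T_s(i,j)\subseteq T_{s'}(i,j)\ \text{ for all distinct }i,j\in O.$$

*Proof sketch.* Sufficiency reduces to Lemma 4.6. For necessity, we build one static law that displays every trek sign of $s$ at a suitable threshold. See Appendix A.5.

### 4.2 Classical and Novel Graph Structures

An edge with an unobserved endpoint $x$ is always non-identifiable. Indeed, switching at $x$ and complementing the bits with origin $x$ preserves every static law. For edges with observed endpoints, the following theorem covers many standard examples.

**Theorem 4.8 (Graphs with a Common Ancestor).** *Suppose that $z$ is an ancestor of every node, and let $e=u\to v$ with $u,v\in O$. The sign of $e$ is identifiable if there is exactly one walk from $z$ to $v$, and non-identifiable otherwise.*

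*Proof.* In the first case, every ancestor of $u$ has exactly one walk to $v$. Every trek between $u$ and $v$ therefore has the form $(P,Pe)$, and $u$ is an instrument.

In the second case, fix $s$ and a spanning tree directed away from $z$. Let $\phi(x)$ be the sign of the tree path to $x$. Put $s'=s$ on tree edges and $s'_{ab}=-\phi(a)\phi(b)$ on all other edges.

A node with a single walk from $z$ keeps the sign of that walk. Any other node has a walk from $z$ that uses a non-tree edge. Replace the part before its last such edge by a tree path. The resulting walk has the opposite $s'$-sign to the tree path, so this node is reached with both signs. By Lemma 4.6, $\mathcal P(s)\subseteq\mathcal P(s')$.

If $s'_e=s_e$, switch $s'$ at $v$. This leaves all sets $S_{s'}(z,\cdot)$ unchanged: $v$ is reached with both signs, and if $v=z$ then so is every node. ∎

Table 1 applies these results to the six structures classified by van Seeventer and Salehkaleybar (2026).

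| Structure | Edges | Linear model on $G$ | Definition 2.3 |
|---|---|---|---|
| Cause and effect | $X\to Y$ | identifiable | identifiable |
| Chain | $H\to X\to Y$ | identifiable | identifiable |
| Confounding | $H\to X\to Y$, $H\to Y$ | partial | non-identifiable |
| Cycle of length 3 | $H\to X\to Y\to H$ | partial | non-identifiable |
| Instrumental variable | confounding, plus $Z\to X$ | identifiable | identifiable |
| Cycle with instrument | cycle, plus $Z\to X$ | identifiable | non-identifiable |

*Table 1: The sign of $X\to Y$ when all nodes are observed.*

The instrumental variable row also holds when $H$ is latent. In the confounding structure, adding any number of proxy children of $H$ changes nothing, since $H$ remains an ancestor of every node. In the last row, Theorem 4.5(b) shows that nonlinearity alone already rules out every sign formula based on the covariance.

*Example (Partial Identifiability).* Let $Z_1$ and $Z_2$ each be parents of $A$ and $B$, let $A\to Y\leftarrow B$, and observe all nodes. The edge $A\to Y$ has no instrument. Take $s$ negative only on $Z_2\to B$, and suppose that $T_s(i,j)\subseteq T_{s'}(i,j)$ for all pairs. Then $s'$ agrees with $s$ on the four edges leaving $Z_1$ and $Z_2$. The pair $(Z_2,Y)$ forces $s'_{AY}=s'_{BY}$, and the pair $(Z_1,Y)$ forces both to be positive. By Theorems 4.5 and 4.7, the sign of $A\to Y$ is partially identifiable.

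## 5 Conclusion

In monotone stationary systems, an instrument is the only graphical feature that guarantees identification of an edge sign. When one exists, two covariances suffice. When none exists, Theorem 4.1 specifies which signings a particular distribution can still exclude.

Two questions are not settled here. We have no finite criterion that separates partial identifiability from non-identifiability for general graphs with unobserved source components. We also do not characterise identification from the full distribution for nonlinear diffusions that are known to have no unmeasured steps.

## A Proofs

Throughout, $r$ is a fixed smooth non-decreasing function with $r=0$ on $(-\infty,1/3]$ and $r=1$ on $[2/3,\infty)$.

### A.1 Theorem 4.1

#### A.1.1 From Diffusions to Static Laws

Take a monotone diffusion on a refinement. Starting from zero, iterate the simultaneous update

$$x_a\ \leftarrow\ x_a+\epsilon f_a(x)+\sqrt\epsilon\,h_a(x_a)(2\xi-1),$$

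with a fresh fair bit $\xi$ for each node and each step. For small $\epsilon$, the right side is non-decreasing in $x_a$ and in $\xi$.

Give the bits of block $B_z$ the origin $z$, and raise one of them. We claim that every resulting non-zero change at a node $a\in B_v$ has its sign in $S_s(z,v)$. This holds at the step where the bit is used. At a later step, a change of sign $\sigma$ at $a$ requires a change at the preceding step. That change either has sign $\sigma$ and is at $a$, or is at a parent of $a$ and has sign $\sigma$ times the sign of the connecting edge. Induction and Definition 2.1 prove the claim.

The observed law after finitely many steps is therefore static. As $\epsilon\to0$, the scheme converges in law to the diffusion at any fixed time (Ethier and Kurtz, 1986, Section 7.4). Letting that time tend to infinity shows that the snapshot lies in the closure of the static laws.

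#### A.1.2 From Static Laws to Lagged Systems

A *lagged system* is a recursion

$$X_v(t)=F_v\Big(\big(s_{uv}X_u(t-j)\big)_{u\in\mathrm{pa}(v),\,1\le j\le H},\ \big(U_k(t-j)\big)_{z(k)=v,\,1\le j\le H}\Big),\quad t\in\mathbb Z, \tag{3}$$

in which the $U_k(t)$ are independent standard Gaussians. Each $F_v$ is bounded, Lipschitz and non-decreasing in every argument. Its Lipschitz constants in the individual $X$-arguments sum to at most $1/2$.

By contraction, (3) has a unique bounded solution $X(t)=\Phi(U(t-1),U(t-2),\dots)$. As a uniform limit of Picard iterates, $\Phi$ is continuous in the product topology.

We show that every static law is a weak limit of laws of $X_O(0)$ in lagged systems. Fix such a law, and put $g_v=0$ for $v\notin O$.

*Tokens.* A token at $v$ is a triple $c=(k_c,v,\sigma_c)$ with $\sigma_c\in S_s(z(k_c),v)$. The tokens $(k,z(k),+)$ are *roots*. For any other token, take a shortest walk of sign $\sigma_c$ from $z(k_c)$ to $v$. If its last edge is $u\to v$, the *predecessor* of $c$ is $d=(k_c,u,\sigma_cs_{uv})$. Number the tokens $1,\dots,N$ by increasing length of these walks, so that $d<c$.

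For a large integer $w$, set

$$M=w^2,\quad M_c=M^{N+1-c},\quad \alpha_c=2^{2c-1},\quad \beta_c=2^{2c},\quad L=4^N+1,\quad H=L+w.$$

The offsets $\alpha_c,\beta_c$ are distinct powers of two, so a positive difference of two offsets determines both.

*Readouts.* Extend $g_v$ multilinearly to the unit cube, and let $\Gamma$ bound its partial derivatives in absolute value. Introduce a variable $b_c\in[0,1]$ for each token at $v$. For the $k$th argument of $g_v$, substitute $b_{(k,v,+)}$ if that token exists, otherwise $b_{(k,v,-)}$ if it exists, and otherwise zero. Whenever both exist, also add $\Gamma(b_{(k,v,+)}-b_{(k,v,-)})$.

The resulting function $\hat g_v(b)$ is bounded, Lipschitz and independent of $w$. It is monotone in $b_c$ in the direction $\sigma_c$. It equals $g_v(\xi)$ when $b_c=\xi_{k_c}$ for all $c$.

*The system.* Let $\chi_k(t)\in[0,1]$ be a non-decreasing Lipschitz function of $U_k(t)$ with

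$$\Pr(\chi_k(t)=0)=2^{-1/w},\qquad \Pr(0<\chi_k(t)<1)\le w^{-2}.$$

For a root, put $q_c(t)=\chi_{k_c}(t)$. For a token whose predecessor $d$ is at $u$, put

$$q_c(t)=\min\Big\{r\big(\sigma_dX_u(t+\alpha_d)/M_d\big),\ r\big(\sigma_dX_u(t+\beta_d)/M_d\big)\Big\}.$$

Set $b_c(t)=\max_{L\le j<L+w}q_c(t-j)$, and define

$$X_v(t)=\sum_{c\text{ at }v}\sigma_cM_c\big[q_c(t-\alpha_c)+q_c(t-\beta_c)\big]+\hat g_v(b(t)). \tag{4}$$

Since $\beta_d<\alpha_c$, all lags lie between $1$ and $H$. Since $\sigma_c\sigma_d=s_{uv}$, the required monotonicity holds. Since $M_c/M_d\le1/M$ and $M_d\ge M$, the Lipschitz constants in the $X$-arguments sum to $O(w/M)$. Thus (4) is a lagged system for large $w$.

*A good event.* Let $J=\lceil w^{3/2}\rceil$, and call $(k,t)$ a *trigger* if $\chi_k(t)>0$. Consider the event that, on $[-J,0]$,

- every trigger has $\chi_k(t)=1$;
- distinct triggers are more than $2L$ apart in time;
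- no trigger lies in $[-L,0]$.

Each $(k,t)$ is a trigger with probability at most $1/w$. The event therefore fails with probability $O(J/w^2+1/w)=o(1)$.

Let $X'$ solve (4) after $\chi$ is set to zero outside $[-J,0]$. By contraction,

$$\max_v|X_v(0)-X'_v(0)|\le2\max_v\|F_v\|_\infty\,2^{-\lfloor J/H\rfloor}=o(1),$$

because $\|F_v\|_\infty$ grows only polynomially in $w$.

On the good event, we claim that $q_c=\chi_{k_c}$ for $X'$. Define a candidate trajectory by substituting these values in (4), and call the non-zero terms of the sum *spikes*. At most one spike occurs at any time. Spikes from different triggers are more than $L$ apart. For large $w$, the readouts are at most $M/3$ in absolute value.

Now evaluate $q_c$ on the candidate, for a token with predecessor $d$. If $\chi_{k_c}(t)=1$, both spikes of $d$ are present, so $q_c(t)=1$. Conversely, $q_c(t)>0$ requires spikes at $t+\alpha_d$ and $t+\beta_d$. They must come from the same trigger. Their time difference identifies their offsets as $\alpha_d$ and $\beta_d$, so that trigger is $(k_c,t)$. The candidate therefore solves (4), and it equals $X'$ by uniqueness.

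There is no spike at time zero. Hence $X'_v(0)=g_v(\xi)$ on the good event, where $\xi_k$ indicates that $\chi_k(-j)>0$ for some $L\le j<L+w$. Unconditionally, these indicators are independent fair bits. Thus $X_O(0)$ converges in law to the given static law as $w\to\infty$.

#### A.1.3 From Lagged Systems to Diffusions

Let $\nu$ be the law of $X_O(0)$ in a lagged system, and fix $\varepsilon>0$. We show that $\nu*\mathcal N(0,\varepsilon^2I)$ is a total variation limit of snapshots.

This will complete the proof. Convolution with a fixed Gaussian turns weak convergence into total variation convergence. Moreover, $\mu*\mathcal N(0,\varepsilon^2I)\to\mu$ weakly as $\varepsilon\to0$, and in total variation if $\mu$ has a density.

First replace the $U_k$ by independent stationary OU processes with unit variance and rate $\kappa$. The process $Y(t)=\Phi(U(t-1),U(t-2),\dots)$ solves (3) for all real $t$. It is bounded, stationary and continuous. As $\kappa\to\infty$, the law of $Y_O(0)$ tends to $\nu$. So we may fix $\kappa$ and approximate the Gaussian convolution of this law instead.

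*The diffusion.* Place $U_k$ in the block $B_{z(k)}$. For each input $R_0$ of $F_v$, namely $s_{uv}X_u$ or $U_k$, add to $B_v$ a chain

$$dR_l=m(R_{l-1}-R_l)\,dt+\delta\,dW_l,\qquad 1\le l\le mH.$$

Let $\tilde F_v$ be $F_v$ plus $\delta$ times the sum of the hyperbolic tangents of its arguments. Evaluate it with $R_{jm}(t)$ in place of $R_0(t-j)$, and set

$$dX_v=\lambda(\tilde F_v-X_v)\,dt+\varepsilon\sqrt{2\lambda}\,dW_v.$$

The full drift is a stable linear map plus a bounded Lipschitz map. A quadratic Lyapunov function therefore gives a stationary law with finite second moments. The system is a monotone diffusion on a refinement of $(G,s)$.

*Weak convergence.* In stationarity, $X_v=\bar X_v+\zeta_v$, where

$$\bar X_v(t)=\int_0^\infty\lambda e^{-\lambda\tau}\tilde F_v(t-\tau)\,d\tau.$$

The $\zeta_v$ are independent OU processes with rate $\lambda$ and variance $\varepsilon^2$, and they are independent of $Y$. Also,

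$$R_{jm}(t)=\int R_0(t-\tau)\,\gamma_{j,m}(d\tau)+\delta N_{j,m}(t).$$

Here $\gamma_{j,m}$ is the Gamma law with mean $j$ and variance $j/m$, and $N_{j,m}$ is centred Gaussian with variance depending only on $j$ and $m$.

Let $\mathcal E=\max_v\mathbb E|\bar X_v(0)-Y_v(0)|$. For the input $s_{uv}X_u$, the quantity $\mathbb E|R_{jm}(0)-s_{uv}Y_u(-j)|$ is at most

$$\mathcal E+\int\mathbb E|Y_u(-\tau)-Y_u(-j)|\,\gamma_{j,m}(d\tau)+\delta\,\mathbb E|N_{j,m}(0)|+\mathbb E\Big|\int\zeta_u(-\tau)\,\gamma_{j,m}(d\tau)\Big|.$$

The last three terms become arbitrarily small if we take $m$ large, then $\delta$ small, then $\lambda$ large. So do the errors for the inputs $U_k$, the difference $\tilde F_v-F_v$, and the error from averaging $Y_v$ against $\lambda e^{-\lambda\tau}$. The Lipschitz condition in (3) gives $\mathcal E\le\mathcal E/2+o(1)$. Hence $X_O(0)$ converges in law to $Y_O(0)+\zeta_O(0)$.

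*Total variation.* We use the following estimate of Bogachev and Röckner (1995). If a probability measure $\pi$ is infinitesimally invariant for $\Delta+b\cdot\nabla$ and $|b|\in L^2(\pi)$, then $\pi$ has a weakly differentiable density $p$ with $\int|\nabla p|^2/p\le\int|b|^2d\pi$. After rescaling coordinates, with $D_a=h_a^2/2$, this reads

$$\sum_aD_a\int\frac{(\partial_ap)^2}{p}\le\sum_a\frac{\mathbb E f_a^2}{D_a}.$$

For $v\in V$, we have $D_v=\lambda\varepsilon^2$ and $\mathbb Ef_v^2\le C\lambda^2$, where $C$ does not depend on $m$, $\lambda$ or $\delta\le1$. For the added nodes, the terms on the right are bounded uniformly in $\lambda$. Since $\lambda$ is chosen last, we can ensure that

$$\sum_{v\in V}\int\frac{(\partial_vp)^2}{p}\le\frac{nC}{\varepsilon^4}+1.$$

By the Cauchy-Schwarz inequality, the densities of $X_O(0)$ have gradients bounded in $L^1$. They are tight, so they are relatively compact in $L^1$ by the Kolmogorov-Riesz theorem. Their weak convergence is therefore convergence in total variation. ∎

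### A.2 Lemma 4.3, Linear Case

Let $\mathbb S$ be the space of symmetric $O\times O$ matrices that vanish at pairs not joined by a trek. Choose $\Delta\in\mathbb S$ with zero diagonal and with $\Delta_{ij}\in T_s(i,j)\cap T_{s'}(i,j)$ at the other joined pairs. For small $\eta>0$, the matrix $I+\eta\Delta$ is $t$-faithful. Here and in Appendix A.3 we realise it for $s$, for all sufficiently small $\eta$. The same argument applies to $s'$.

*Delays.* Give the edges positive delays that are linearly independent over $\mathbb Q$, and write $\tau(P)$ for the total delay of a walk. For a trek $(P,Q)$ between $a$ and $b$, the number $\tau(P)-\tau(Q)$ determines the difference of the edge-count vectors of $P$ and $Q$. This difference determines the sign of the trek. Its net inflow at the nodes is $\mathbf 1_a-\mathbf 1_b$, so it also determines $(a,b)$ when $a\ne b$.

For each joined pair of distinct $i,j\in O$, choose a trek of sign $\Delta_{ij}$. Let $z_{ij}$ be its top and $d_{ij}>0$ its absolute delay difference. For $0<\theta\le1/(4n)$ and $v\in O$, define

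$$C^v_{ab}=\sum\theta^{|P|+|Q|}s(P)s(Q)\,\mathbf 1\{\tau(P)=\tau(Q)\},$$

$$C^{ij}_{ab}=\sum\theta^{|P|+|Q|}s(P)s(Q)\Big(2\cdot\mathbf 1\{\tau(P)=\tau(Q)\}+\mathbf 1\{|\tau(P)-\tau(Q)|=d_{ij}\}\Big).$$

The sums run over treks between $a$ and $b$ with top $v$ and $z_{ij}$, respectively. They converge absolutely.

Each $C^v$ is diagonal and tends to $\mathbf 1_v\mathbf 1_v^T$ as $\theta\to0$. The only non-zero off-diagonal entries of $C^{ij}$ are at $\{i,j\}$, and they have sign $\Delta_{ij}$. Fix a small $\theta$. These matrices then form a basis of $\mathbb S$, in which $I+\eta\Delta$ has strictly positive coordinates for all small $\eta$.

*The OU process.* Implement a delay $\tau$ by a chain of $m$ hidden nodes with drifts $(m/\tau)(R_{l-1}-R_l)$. Let $R^{uv}$ be the end of the chain for $u\to v$, which is fed by $s_{uv}X_u$. Give $X_v$ the drift

$$m\Big(-X_v+\theta\sum_{u\in\mathrm{pa}(v)}R^{uv}+N_v\Big),$$

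where $N_v$ is the sum of the following private inputs. Each $v\in O$ receives a hidden OU process $U^v$ of rate $\kappa$. Each $z_{ij}$ receives a hidden OU process $U^{ij}$ of rate $\kappa$ twice: once directly, and once through a chain of delay $d_{ij}$. We also attach the inputs needed for $s'$, so that both processes have the same underlying graph.

To check stability, give the nodes of $V$ weight $1$. Let the weights increase strictly from there to $2$ along each edge chain. Give the private inputs sufficiently small weights, increasing along their chains. With these weights the drift matrix is strictly row diagonally dominant, and its diagonal is negative. It is therefore Hurwitz stable.

The stationary response of $X_a$ to an input at $z$ is a sum over walks $P$ from $z$ to $a$. Each term is $\theta^{|P|}s(P)$ times the input averaged over a random lag. This lag is a sum of Gamma and exponential variables, and it tends to $\tau(P)$ in probability as $m\to\infty$.

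An input of unit variance has autocovariance $e^{-\kappa|t|}$. Let $m\to\infty$ and then $\kappa\to\infty$. By dominated convergence, the covariance contributions of $U^v$ and $U^{ij}$ tend to $C^v$ and $C^{ij}$. All these contributions lie in $\mathbb S$. For suitable finite $\kappa$ and $m$, common to $s$ and $s'$, they therefore form a basis in which $I+\eta\Delta$ still has positive coordinates.

Give every other node noise of intensity $\delta>0$. This contributes $\delta C^0$ for some $C^0\in\mathbb S$. For small $\delta$, the coordinates of $I+\eta\Delta-\delta C^0$ remain positive. Using them as the variances of $U^v$ and $U^{ij}$ gives exactly the observed covariance $I+\eta\Delta$. ∎

### A.3 Lemma 4.3, Nonlinear Case

#### A.3.1 Moves Along Edges

Suppose that nodes can be *raised* on side $+$ or side $-$. If $u$ is raised on side $\sigma$, a *move* along $u\to v$ raises $v$ on side $\sigma s_{uv}$. It overwrites any earlier side of $v$ and leaves the other nodes alone.

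Let $(P,Q)$ be a trek of sign $\sigma$ between distinct nodes $i$ and $j$. We claim that some sequence of moves starts with a single node raised on side $+$, and ends with $i$ and $j$ raised on sides whose product is $\sigma$.

We use induction on $|P|+|Q|$. If an edge between $i$ and $j$ has sign $\sigma$, one move suffices. So assume that all such edges have sign $-\sigma$. Up to symmetry, three cases remain.

1. $P$ ends with $x\to i$, where $x\ne j$. Apply induction to the shortened trek between $x$ and $j$, then move along $x\to i$.
2. $P$ ends with $j\to i$ and $Q$ ends with $i\to j$. Deleting both edges gives a shorter trek of sign $\sigma$ between $j$ and $i$.
3. $P$ is trivial and $Q=Q'(x\to i)(i\to j)$. If $x=j$, then $(P,Q')$ is a shorter trek of sign $\sigma$. Otherwise, apply induction to $(P,Q')$, move along $i\to j$, and then move along $x\to i$.

#### A.3.2 A Diffusion with Gated Walls

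Index the observed pairs $\{i,j\}$ joined by a trek, including those with $i=j$, by $k=1,\dots,K$. For $i\neq j$, fix a starting node $z_k$ and a sequence of moves whose final sides satisfy $a_{ki}a_{kj}=\Delta_{ij}$. For $i=j$, take $z_k=i$, no moves, and $a_{ki}=+$.

Put $\ell_k=n+6k$ and $\omega(y)=\max\{0,\min(y,1-y)\}$. Consider $dX_v=f_v(X)\,dt+dW_v$ with

$$f_v(x)=-x_v-\sum_{k,\sigma}\sigma\Lambda_{kv\sigma}\,\omega(\sigma x_v-\ell_k)\prod_{u\in\mathrm{pa}(v)}\big[1-r(\sigma s_{uv}x_u-\ell_k-3)\big].$$

Call each summand a *wall* of level $k$ and strength $\Lambda_{kv\sigma}>0$. It is *closed* when its product is one and *open* when its product is zero. The wall $(k,z_k,+)$ is the *root wall* of level $k$.

The drift is monotone in the parents as prescribed by $s$, and $x_vf_v(x)\le-x_v^2$. The generator applied to $|x|^2$ is therefore at most $n-2|x|^2$. So there is a stationary law $\pi$, and $\mathbb E_\pi|X|^2\le n/2$. Define

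$$D_k=\{\|x\|_\infty\le\ell_k\},\qquad A_k=\{\|x\|_\infty\ge\ell_k+3\},\qquad p_k=\pi(A_k),$$

$$H_k=\{a_{ki}x_i\ge\ell_k+4\text{ for each }i\text{ in pair }k\}.$$

We show that the strengths can make $p_1$ and all ratios $p_{k+1}/p_k$ arbitrarily small while

$$\pi(H_k)\ge c\,p_k, \tag{5}$$

with a constant $c>0$ that does not depend on how small they are.

An *entrance* is the first visit to $A_k$ after a visit to $D_k$. It is a *root entrance* if $X_{z_k}=\ell_k+3$ at that time. Let $\rho_k$ and $\rho_k^*$ be the expected numbers of entrances and root entrances per unit time in stationarity. We use four estimates.

*(i) Excursions are short.* The set $D_k$ contains the ball $|x|^2\le n$. By Dynkin's formula, the mean time from an entrance back to $D_k$ is at most $C=(\ell_K+3)^2$. Hence $p_k\le C\rho_k$.

*(ii) Strong closed walls are rarely crossed.* Between the last visit to $D_k$ and an entrance, all walls of level $k$ are closed, and the entering coordinate crosses one of them. Write $Y=\sigma X_v$ for the coordinate of a given wall.

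The drift of $Y$ is negative on $[\ell_k,\ell_k+1]$. Each upcrossing of $[\ell_k,\ell_k+\frac12]$ thus needs a separate Brownian rise of $\frac12$, so these upcrossings occur at a rate bounded by an absolute constant. From the midpoint, the probability of reaching $\ell_k+1$ before $\ell_k$, with the wall closed throughout, is at most $\Psi(\frac12)/\Psi(1)$. Here

$$\Psi(y)=\int_0^y\exp\Big(2\Lambda_{kv\sigma}\int_0^x\omega\Big)dx,$$

and the bound holds because the stopped process $\Psi(Y-\ell_k)$ is a supermartingale. The ratio tends to zero as the strength grows. So does the rate of entrances through this wall, uniformly in all other strengths.

*(iii) A root entrance reaches $H_k$ with probability bounded below.* We use a pathwise bound. Let $dY=\beta\,dt+dW$, with $\beta\ge-b$ whenever $Y\le\ell$. Let $\gamma\ge0$, and suppose that $W(t)$ stays within $\frac12$ of $(b+\gamma)t$ on $[0,1]$. Considering the last time at which $Y\ge\ell$, if there is one, gives

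$$Y(t)\ge\min\{Y(0)+\gamma t,\ \ell\}-1. \tag{6}$$

Take $b=\ell=\ell_{k+1}$, and call $v$ raised on side $\sigma$ if $\sigma X_v\ge\ell_k+5$. No wall acts on $[\ell_k+1,\ell_{k+1}]$. So (6), applied up to the first exit below this interval, raises the root within one unit of time after a root entrance. In the same way, it keeps a raised node at or above $\ell_k+4$ for one unit of time and leaves it raised at the end.

While $u$ is held like this on side $\sigma$, all walls of levels at most $k$ on side $\sigma s_{uv}$ of a child $v$ are open. The walls on the other side of $v$ push towards side $\sigma s_{uv}$. Hence (6), with $\gamma$ large enough, performs the move along $u\to v$ in one unit of time.

Perform the fixed moves in turn, holding the other raised nodes each time. Then hold the final pair for one more unit of time. In each step, confine the Brownian increments of all remaining nodes to $[-\frac12,\frac12]$. Since every drift points towards zero, the states stay in bounded sets that do not depend on the strengths. The slopes $\gamma$ can therefore be fixed in advance, one step at a time.

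These Brownian events have a joint probability $c_0>0$ that is independent of the strengths. On them, the process spends a unit of time in $H_k$ before returning to $D_k$. Hence $\pi(H_k)\ge c_0\rho_k^*$.

*(iv) A lower bound on $p_k$.* We have $\pi(|x|^2\le n)\ge\frac12$. Apply (6) to $X_{z_k}$, with $b$ enlarged by the strengths of its positive-side walls of levels at most $k$. This gives $p_k\ge p_k^*>0$, where $p_k^*$ depends on the strengths only through the earlier levels and the root wall of level $k$.

Now choose the strengths level by level. At level $k$, first make the root wall strong. Then make the other walls so strong that $C(\rho_k-\rho_k^*)\le p_k^*/2$. By (i) and (iv), $p_k\le2C\rho_k^*$. By (ii), the choice of root wall makes $p_k$ arbitrarily small, and in particular small relative to $p_{k-1}^*$. By (iii), inequality (5) holds with $c=c_0/(2C)$. Later choices do not affect these bounds.

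#### A.3.3 Matching the Covariance

For $i$ in pair $k$, define

$$Z_{ki}=p_k^{-1/2}\,a_{ki}\,r(a_{ki}X_i-\ell_k-3),$$

and put $Z_{ki}=0$ for the other $i\in O$. Each $Z_{ki}$ is a non-decreasing function of $X_i$ that vanishes outside $A_k$.

The entries of $C^k=\operatorname{Cov}(Z_k)$ are at most one in absolute value and vanish outside the block of pair $k$. By (5), once $p_k\le c/2$, the $(i,j)$ entry for that pair has sign $a_{ki}a_{kj}$ and absolute value at least $c/2$. For $k<k'$, the covariances between $Z_k$ and $Z_{k'}$ are at most $2\sqrt{p_{k'}/p_k}$ in absolute value.

The map $\mathcal L(t)=\sum_kt_kC^k$ is therefore an isomorphism from $\mathbb R^K$ onto $\mathbb S$, and its inverse is bounded in terms of $c$ and $n$. For $\eta$ small in terms of $c$ and $n$, all coordinates of $t^*=\mathcal L^{-1}(I+\eta\Delta)$ lie in $[\eta,2/c]$. For $\|t-t^*\|_\infty\le\eta/2$, define

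$$\varphi_i(X_i)=\delta X_i+\sum_k\sqrt{t_k}\,Z_{ki}.$$

The covariance of this vector is $\mathcal L(t)+\mathcal R(t)$, where $\mathcal R$ is continuous and takes values in $\mathbb S$. We can make $\mathcal R$ uniformly small by making $\delta$ and the ratios $p_{k+1}/p_k$ small. Brouwer's theorem, applied to $t\mapsto t^*-\mathcal L^{-1}\mathcal R(t)$, then gives a vector $t$ for which the covariance is exactly $I+\eta\Delta$.

Each $\varphi_i$ is smooth, has derivative at least $\delta$, and is affine near $\pm\infty$. By Itô's formula, applying these maps to the observed coordinates gives another monotone diffusion on $(G,s)$. ∎

### A.4 Lemma 4.4

Let $A$ be the set of ancestors of $v$, and let $D$ be the set of nodes outside $A$ that are reachable from $A$. Only nodes in $A\cup D$ have treks to $v$.

For each $a\in A\setminus\{v\}$, mark one edge that begins a shortest path from $a$ to $v$. For each $b\in D$, mark one edge that ends a shortest path from $A$ to $b$. Make the marked edges positive and all other edges negative. Write $Q_a$ for the marked path from $a\in A$ to $v$, and $P_b$ for the marked path from $A$ to $b\in D$ whose later nodes lie in $D$.

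*Nodes in $A$.* Suppose that an ancestor $z$ of $i\in A$ has a walk to $v$ other than $Q_z$. Follow it through its first unmarked edge, and then follow marked edges to $v$. This walk is negative, so $T_s(i,v)=\{+,-\}$. If there is no such ancestor, every trek between $i$ and $v$ has the form $(P,PQ_i)$. Only one of these is reduced.

*Nodes in $D$.* Call a walk from $A$ to $i\in D$ an *exit walk* if all its later nodes lie in $D$. An exit walk other than $P_i$ has a last unmarked edge $b'\to b$. Replace the part before this edge by $P_{b'}$, or by the trivial walk if $b'\in A$. The result is a negative exit walk, while $P_i$ is positive. Pairing each with the marked path from its starting node to $v$ gives treks of both signs.

Otherwise, $P_i$ is the only exit walk to $i$. Let $a$ be its starting node. No edge enters $A$ from outside, so the treks between $i$ and $v$ are exactly the pairs $(PP_i,Q)$, where $(P,Q)$ is a trek between $a$ and $v$. This correspondence preserves signs. It also preserves reducedness, since $Q$ stays in $A$. The statement for $i$ follows from that for $a$. ∎

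### A.5 Theorem 4.7

*Sufficiency.* Let $Z$ contain one node from each source component, and take $z\in Z$. For a trek $(P,Q)$ between $z$ and $i$, the top lies in the component of $z$. So there is a walk $R$ from $z$ to the top. The walk $RPRQ$ goes from $z$ to $i$ and has the sign of the trek. Hence $T_s(z,i)=S_s(z,i)$ for every signing.

The hypothesis now gives $S_s(z,i)\subseteq S_{s'}(z,i)$ for all observed $i\neq z$. If $S_s(z,z)$ contains $-$, then the component has another node $x$, which is observed, and $S_s(z,x)=\{+,-\}$. Therefore $S_{s'}(z,x)$ contains both signs, and so does $S_{s'}(z,z)$. Lemma 4.6 yields $\mathcal P(s)\subseteq\mathcal P(s')$. Since $s$ was arbitrary, $\mathcal M_e^+=\mathcal M_e^-$.

*Necessity.* Fix $s$. List all triples $(i_k,j_k,\sigma_k)$, $k=1,\dots,K$, with distinct $i_k,j_k\in O$ and $\sigma_k\in T_s(i_k,j_k)$. For each one, choose $z_k$ and $y_k\in K_{z_k}(s)$ with entries $\pm1$ at $i_k$ and $j_k$, whose product is $\sigma_k$, and with zeros elsewhere.

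Let $p=2^{-m}$. Let $\zeta_k$ be a product of $mk$ fresh bits with origin $z_k$, so that $\Pr(\zeta_k=1)=p^k$. Let $\xi_i$ be a further bit with origin $i$, and set

$$X_i=\xi_i+\sum_k4^ky_{ki}\zeta_k,\qquad i\in O.$$

The law $\mu$ of $X$ is static for $s$, and its covariance is positive definite. For small $p$, each covariance between distinct joined nodes is dominated by the first triple for that pair. Hence $\mu$ is $t$-faithful.

For $i\in\{i_k,j_k\}$, the function $\varphi_{ki}(x)=y_{ki}\,r(y_{ki}x/4^k)$ is continuous and non-decreasing. Since $1+\sum_{1\le l<k}4^l<4^k/3$, we have $\varphi_{ki}(X_i)=y_{ki}\zeta_k$ unless $\zeta_l=1$ for some $l>k$. Therefore

$$\operatorname{Cov}\big(\varphi_{ki_k}(X_{i_k}),\ \varphi_{kj_k}(X_{j_k})\big)=\sigma_kp^k+O(p^{k+1}).$$

For small $p$, this has sign $\sigma_k$ for every $k$.

If the sign of $e$ is non-identifiable, then $\mu\in\mathcal P(s')$ for some $s'$ with $s'_e=-s_e$. Theorem 4.2 gives $\sigma_k\in T_{s'}(i_k,j_k)$ for all $k$, which is the required inclusion. ∎
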